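# Typical Context-free Strings Can Be Parsed in Parallel at Serial Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Looped transformers can recognize every context-free language (CFL), but the construction of Jerad et al. (2026) uses $O(N^6)$ padding symbols on inputs of length $N$. That exponent comes from the parallel parsers of the 1980s. Serial parsing takes only $O(N^{\omega+\varepsilon})$ time, where $\omega<2.372$ is the exponent of matrix multiplication. We show that this gap disappears once a negligible amount of probability is set aside. For every weighted context-free grammar, however ambiguous, we construct a transformer with polylogarithmic looping and $O(N^{\omega+\varepsilon})$ random padding symbols. It rejects every string outside the language, and it accepts a length-$N$ string sampled from the grammar except with probability $2^{-\log^q N}$, for any fixed $q$. The underlying parallel algorithm also computes the string's inside weight and samples a parse from its posterior. It never tabulates the $\Theta(N^4)$ constituents with gaps on which classical parallel parsers rely.

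## 1 Introduction

How much parallel workspace does syntax require? Jerad et al. (2026) show that a transformer recognizes any CFL if it loops $O(\log N)$ times over an input extended by $O(N^6)$ padding symbols. For unambiguous grammars they reduce the padding to $O(N^3)$, which suggests that ambiguity is what makes parallel parsing expensive.

The exponent six predates transformers. Parsers of polylogarithmic depth (Ruzzo, 1980; Brent & Goldschlager, 1984; Rytter, 1985) shorten a deep parse tree by combining *slashed items*, which are constituents with a gap. There are $\Theta(N^4)$ slashed items and $\Theta(N^6)$ ways to combine two of them. Fast matrix multiplication lowers the latter cost to $N^{2\omega+\varepsilon}$, but no algorithm that tabulates slashed items can go below $N^4$. Serial parsers need no such table: CKY takes $O(N^3)$ time, and Valiant's (1975) algorithm takes $O(N^{\omega+\varepsilon})$.

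These bounds concern the hardest strings of a language. Transformers are trained and tested on strings *sampled* from a grammar, typically a probabilistic grammar conditioned on length, as in the experiments of Jerad et al. Sampling does not make the trees shallow or the parses unique. A sampled palindrome has a tree of linear depth, and a sampled string of an ambiguous grammar can have exponentially many parses. We ask whether such strings need the additional workspace.

They do not, for any grammar. We give a parser that runs in polylogarithmic time on $O(N^{\omega+\varepsilon})$ processors and succeeds on all but a quasi-polynomially small part of the grammar's distribution (Theorem 3.5). It accepts only after checking a parse tree, so negative examples may be adversarial. We then implement it on transformers (Theorem 3.7). The resulting padding for general grammars is smaller than the bound of Jerad et al. for unambiguous ones (Table 1).

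| Grammars | Members accepted | Padding symbols | Looping layers | Reference |
|---|---|---|---|---|
| General | all | $O(N^6)$ | $O(\log N)$ | Jerad et al. |
| Unambiguous | all | $O(N^3)$ | $O(\log^2N)$ | Jerad et al. |
| **General** | all but probability $2^{-\log^qN}$ | $O(N^{\omega+\varepsilon})$, random | $\operatorname{polylog}(N)$ | **Theorem 3.7** |

*Table 1. Resources that suffice for context-free recognition. All three constructions reject every non-member.*

The proof has two parts. First, no constituent can explain a stretch of a sampled string much better than the true distribution does. As a result, the inside equations barely change when a tiny constant is added to their coefficients, including the zero ones. Second, a recurrence whose coefficients are all positive can be solved in parallel by random walks, without forming its transitive closure.

The guarantee on members is distributional, and the looping is polylogarithmic rather than logarithmic. We do not improve the worst-case bound.

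## 2 Preliminaries

For a string $w=w_1\cdots w_N$, we write $w_{(i,j]}=w_{i+1}\cdots w_j$. We fix an integer $q\ge1$ and put
$$\Delta=2^{\lceil\log_2N\rceil^q}\ge N.$$
The notation $x\lesssim y$ means $x\le\Delta^{C}y$ for a constant $C$ that depends only on the grammar. An event holds **with high probability** if its failure probability can be made $\Delta^{-C}$ for any constant $C$. We take union bounds over polynomially many such events without comment. All norms are $\ell_\infty$ norms or the induced matrix norms. We assume that $N$ is large, since shorter inputs can be handled by a finite table.

### 2.1 Weighted Context-free Grammars

A **weighted grammar** $\mathcal G$ has a start symbol $S$ and rules $X\to YZ$ and $X\to a$. Each rule has a positive algebraic weight $p(\cdot)$. Every probabilistic grammar with rational probabilities can be put in this form without changing the probabilities of nonempty strings.

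The weight of a tree is the product of its rule weights. The **inside weight** $\beta_X(x)$ is the total weight of the trees with root $X$ and yield $x$. For an **item** $(i,X,j]$ we abbreviate $\beta_X(w_{(i,j]})$ to $\beta_X(i,j)$. If $j-i\ge2$, then
$$\beta_X(i,j)=\sum_{X\to YZ}\ \sum_{i<k<j}p(X\to YZ)\,\beta_Y(i,k)\,\beta_Z(k,j).\tag{1}$$
The **slashed weight** $\gamma_{XY}(u,v)$ is the total weight of the trees with root $X$ and yield $uYv$. It appears only in our analysis.

If the language $L(\mathcal G)$ has strings of length $N$, its **length-conditioned distribution** is
$$\mu_N(w)=\frac{\beta_S(w)}{\sum_{|x|=N}\beta_S(x)}.$$
The **posterior** of $w$ gives each parse tree of $w$ a probability proportional to its weight.

### 2.2 Transformers

We use the model in which Jerad et al. carry out their constructions, due to Merrill & Sabharwal (2025a,b). A **MAHAT** is a constant-width, log-precision transformer with averaging hard attention, multi-pre-norm, and both masked and unmasked heads. Its parameters do not depend on $N$. It is looped by repeating a fixed block of layers, and padded by appending filler symbols to its input.

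We make one change. Padding is **random** if each filler is drawn uniformly and independently from two symbols $\square_0,\square_1$.

### 2.3 Parallel Algorithms

Our algorithms run on numbered processors with $\operatorname{polylog}(N)$ bits of memory each. A processor knows $N$, can read the input, and has $\operatorname{polylog}(N)$ random bits. In one round, every processor runs the same Turing machine for $\operatorname{polylog}(N)$ steps. It may read any memory as it stood after the previous round, and it writes only to its own.

An algorithm has **cost** $W$ if it uses $W\cdot\operatorname{polylog}(N)$ processors and $\operatorname{polylog}(N)$ rounds. Every cost bound containing $\varepsilon$ holds for all $\varepsilon>0$, with polylogarithmic factors that may depend on $\varepsilon$.

Numbers have $\operatorname{polylog}(N)$ bits. Weights are stored in floating point, and matrices are rescaled and rounded to fixed point before being multiplied. Recursing on a fixed bilinear algorithm multiplies two $n\times n$ fixed-point matrices exactly at cost $n^{\omega+\varepsilon}$. It is known that $\omega<2.372$ (Alman et al., 2025), and a recent preprint gives $\omega\le9/4$ (OpenAI, 2026). Schoolbook multiplication gives all our results with $3$ in place of $\omega$.

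## 3 Parallel Recognition of CFLs

We first identify a property that sampled strings almost always have. We then parse every string with that property. Full proofs are in Appendix A.

### 3.1 Items and Tame Strings

We rescale the grammar so that length $N$ is not rare. We also add a nonterminal $\mathrm{Inf}$, whose inside weights estimate the probabilities of substrings.

**Lemma 3.1 (Calibration).** *Suppose $L(\mathcal G)$ has strings of length $N$. In $\operatorname{polylog}(N)$ time one can compute a weighted grammar $\mathcal G'$ with $O(1)$ rules, rational weights $\lesssim1$, start symbol $S$ and a further nonterminal $\mathrm{Inf}$, such that the following hold. Here $\beta,\gamma,\mu_N$ refer to $\mathcal G'$.*

*(a) The $S$-trees of $\mathcal G'$ with $N$ leaves are relabelings of those of $\mathcal G$. Corresponding weights agree up to a known common scalar and a factor $1\pm\Delta^{-2}$.*

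*(b) For all $X,Y$ and $n,n'\le N$,*
$$\sum_{|x|=n}\beta_X(x)\lesssim1\qquad\text{and}\qquad\sum_{|u|=n,\ |v|=n'}\gamma_{XY}(u,v)\lesssim1.$$

*(c) $\mu_N(w)\lesssim\beta_S(w)$, and $\Pr_{w\sim\mu_N}[w_{(a,j]}=x]\lesssim\beta_{\mathrm{Inf}}(x)$ for all $a<j$ and all $x$.*

We work with $\mathcal G'$ until Theorem 3.5. Let $w$ be in the support of $\mu_N$, and let $a\le i\le j$. Define
$$m_a(i,j)=\Pr_{w'\sim\mu_N}\big[\,w'_{(i,j]}=w_{(i,j]}\ \big|\ w'_{(a,i]}=w_{(a,i]}\,\big].$$
This is the probability that an ideal reader, who began reading after position $a$, assigns to $w_{(i,j]}$. It satisfies $m_a(i,k)\,m_a(k,j)=m_a(i,j)$.

**Definition 3.2.** A string $w$ in the support of $\mu_N$ is **$K$-tame** if, for all nonterminals $X,Y$:

- **(T1)** $\beta_X(i,j)\le K\,m_a(i,j)$ whenever $a\le i<j$;
- **(T2)** $\gamma_{XY}(w_{(i,i']},w_{(j',j]})\le K\,m_a(i,i')\,m_a(j',j)$ whenever $a\le i\le i'\le j'\le j$;
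- **(T3)** $m_c(i,j)\le K\,m_a(i,j)$ whenever $a\le c\le i\le j$.

That is, no item, no slashed item and no less informed reader beats the ideal reader by more than a factor $K$.

**Lemma 3.3 (Sampled strings are tame).** *There is $K\lesssim1$ such that $w\sim\mu_N$ is $K$-tame with probability at least $1-\Delta^{-2}$.*

We fix this $K$ and simply say *tame*. On a tame string, (T1) and Lemma 3.1(c) give
$$m_a(a,j)\lesssim\beta_{\mathrm{Inf}}(a,j)\lesssim m_a(a,j).\tag{2}$$
The parser can therefore estimate $m_a$ from its own chart.

### 3.2 Parallel Parsing

We partition the input into aligned windows of length $2^\ell$, for $\ell=0,\dots,\lceil\log_2N\rceil$, truncating the last window at $N$. At each level we merge the charts of adjacent windows $(a,c]$ and $(c,b]$. The new items are the **crossing** items $(i,X,j]$ with $a\le i<c<j\le b$. At most one child of a crossing item is crossing, so (1) is linear in their weights.

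Write $\hat\beta$ for the estimates already computed. Define the normalizer
$$g_a(i,j)=\hat\beta_{\mathrm{Inf}}(a,j)\big/\hat\beta_{\mathrm{Inf}}(a,i),\qquad\text{with }\hat\beta_{\mathrm{Inf}}(a,a)=1,$$
on the left window, and define $g_c$ likewise on the right window. For $c\le j\le b$, let $x_j$ be the vector with entries
$$x_j(i,X)=\frac{\beta_X(i,j)}{g_a(i,c)\,g_c(c,j)},\qquad a\le i<c.$$
Define the following matrices, whose unlisted entries are zero:
$$
\begin{aligned}
E\big[(i,X),(k,Z)\big]&=\textstyle\sum_Yp(X\to YZ)\,\beta_Y(i,k)/g_a(i,k) &&(a\le i<k<c),\\
B_Z\big[(i,X),(i,Y)\big]&=p(X\to YZ)&&(a\le i<c),\\
R_Z(j,k)&=\beta_Z(k,j)/g_c(k,j)&&(c\le k<j\le b).
\end{aligned}
$$
The matrix $E$ attaches a left sibling, while $B_Z$ and $R_Z$ attach a right sibling. Separating the splits $k<c$ from the splits $k\ge c$ in (1) gives
$$x_j=Ex_j+\sum_Z\sum_{c\le k<j}R_Z(j,k)\,B_Zx_k\qquad(c<j\le b).$$
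Since $E$ is nilpotent, we may put $L_Z=(I-E)^{-1}B_Z$ and obtain
$$x_j=f_j+\sum_{c<k<j}T(j,k)\,x_k,\tag{3}$$
where
$$T(j,k)=\sum_ZR_Z(j,k)\,L_Z,\qquad f_j=\sum_ZR_Z(j,c)\,L_Zx_c.$$

System (3) has $O(N^2)$ unknowns, and its inverse is a table of slashed weights. We avoid that inverse by making the coefficients positive and calling the solver of §4.

> **Algorithm 1.** Merging two charts of accuracy $\eta$.
>
> 1. Compute nonnegative estimates of $L_Z$, $R_Z$ and $f$ from $\hat\beta$.
> 2. Add $\eta$ to every entry of every $f_j$ and of every $T(j,k)$ with $k<j$.
> 3. Solve the resulting recurrence to relative error $\eta$, using Theorem 4.3.
> 4. Multiply entry $x_j(i,X)$ by $g_a(i,c)\,g_c(c,j)$ to obtain $\hat\beta_X(i,j)$.

Step 2 lets a derivation jump between unrelated items at a penalty of $\eta$. On an arbitrary string, derivations with jumps can outweigh the true ones exponentially. On a tame string they are negligible.

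**Lemma 3.4 (Accuracy).** *Let $C$ be any constant. At cost $N^{\omega+\varepsilon}$ one can compute estimates $\hat\beta\ge0$ such that, if $w$ is tame, then with high probability every item satisfies*
$$|\hat\beta_X(i,j)-\beta_X(i,j)|\le\Delta^{-C}\,m_0(i,j).$$

Finally, every item chooses a rule and a split at random, in proportion to the estimated terms of (1). We accept if the choices below $(0,S,N]$ form a parse tree of $w$.

**Theorem 3.5 (Parallel parsing).** *For every weighted grammar $\mathcal G$, every $\varepsilon>0$ and every $q\ge1$, there is a randomized algorithm of cost $N^{\omega+\varepsilon}$ that never accepts a string outside $L(\mathcal G)$. Whenever $\mu_N$ is defined, there is a set of strings of $\mu_N$-probability at least $1-1/\Delta$ on each of which:*

1. *with probability at least $1-1/\Delta$, the algorithm accepts and outputs $\beta_S(w)$ to within a factor $1\pm1/\Delta$;*
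2. *the law of the parse tree that it selects is within total variation distance $1/\Delta$ of the posterior.*

### 3.3 Implementing the Algorithm on Transformers

Our processors read from arbitrary addresses but write only locally. This is the access pattern that attention provides.

**Lemma 3.6 (Simulation).** *Let $1\le k<k'$. A MAHAT with $\operatorname{polylog}(N)$ looping and $O(N^{k'})$ random padding symbols can simulate any algorithm of cost $N^k$.*

Applying Theorem 3.5 with $\varepsilon/2$ and $q+1$, and then Lemma 3.6, gives our main result.

**Theorem 3.7.** *For every weighted grammar $\mathcal G$, every $\varepsilon>0$ and every $q\ge1$, there is a MAHAT with $\operatorname{polylog}(N)$ looping and $O(N^{\omega+\varepsilon})$ random padding symbols such that:*

1. *it rejects every $w\notin L(\mathcal G)$, whichever fillers are drawn;*
2. *it accepts $w\sim\mu_N$ with probability at least $1-2^{-\log_2^qN}$.*

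By averaging, the same guarantee holds with one fixed filler string for each length.

## 4 Parallel Solution of Positive Recurrences

It remains to solve the recurrence in Algorithm 1. This section makes no use of grammars or tameness.

A **state** is a pair $(\alpha,j)$ of a row $\alpha$ and a column $j$. There are at most $n=O(N)$ rows and at most $n$ columns. We view a function on states both as a vector and as a matrix.

### 4.1 Sampling Witnesses

To run random walks on the states, we need to sample one transition from every state without listing all transitions. The next lemma adapts the standard method for finding witnesses of a Boolean matrix product (Seidel, 1995; Alon & Naor, 1996). We record which coins each sample uses.

**Lemma 4.1 (Witnesses).** *Let $A,B$ be nonnegative fixed-point matrices of size at most $n\times n$. For each $(i,j)$ with $(AB)_{ij}>0$, there is a random index $k(i,j)$ with*
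$$\Pr[k(i,j)=k]=A_{ik}B_{kj}/(AB)_{ij}.$$
*It depends only on coins private to $(i,j)$ and on independent coins attached to those entries $(k,j)$ of $B$ for which $A_{ik}>0$. With high probability, all these indices can be computed at cost $n^{\omega+\varepsilon}$.*

In particular, samples in different columns are independent.

### 4.2 Solving Markov Chains

A **factored chain** is a matrix $P$ on states, with row sums at most one, of the form
$$P\big[(\alpha,j),(\alpha',k)\big]=U(\alpha,j)\sum_{r}R_r(j,k)\,L_r(\alpha,\alpha')\,H(\alpha',k).\tag{4}$$
Here $r$ takes $O(1)$ values, all factors are nonnegative fixed-point matrices, and $R_r(j,k)=0$ unless $k<j$. The chain moves to an earlier column at every step, or stops with the missing probability. Hence $\|(I-P)^{-1}\|\le n$.

**Lemma 4.2 (Chains).** *Let $P$ be a factored chain, $f$ a fixed-point vector, and $\theta\ge2^{-\operatorname{polylog}(N)}$. With high probability, $(I-P)^{-1}f$ can be computed to error $\theta$ at cost $n^{\omega+\varepsilon}$.*

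*Proof intuition.* Once every state has sampled a successor, pointer jumping follows all walks at once. A few such samples give a rough solution, and applying them to the residual shrinks the error geometrically. This is Halton's (1962) sequential Monte Carlo method. A walk of length $n$ has too much variance, so we observe it only at $n^{\varepsilon}$ checkpoints and treat the stretches between them recursively. The recursion has constant depth.

### 4.3 Solving Positive Recurrences

**Theorem 4.3.** *Let $2^{-\operatorname{polylog}(N)}\le\delta\le1/2$. Consider a recurrence*
$$x_j=f_j+\sum_{k<j}T(j,k)\,x_k,\qquad T(j,k)=\sum_rR_r(j,k)\,L_r,$$
*with at most $n$ rows and $n$ columns, given by $f$ and $O(1)$ nonnegative fixed-point matrices $R_r,L_r$. Suppose all entries of the $f_j$, and of the $T(j,k)$ with $k<j$, lie in $[\delta,1/\delta]$. Then, with high probability, every entry of $x$ can be computed to relative error $\delta$ at cost $n^{\omega+\varepsilon}$.*

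*Proof intuition.* The solution can grow exponentially, so $T$ need not be a Markov chain. However, rescaling $T$ by the solution for one right-hand side turns it into a factored chain. Lemma 4.2 then solves the recurrence for every comparable right-hand side. We solve the two halves of the columns in parallel, each with right-hand side $\mathbf 1$. By positivity, the first half feeds the second a vector comparable to a multiple of $\mathbf1$. One further call to Lemma 4.2 therefore joins the halves.

## 5 Discussion

**Inside weights and parallel parsing.** Probing studies find that transformers encode quantities used by the inside–outside algorithm (Zhao et al., 2023). Our construction gives such weights a role even when the task is only recognition: they tell a random walk which derivations to follow. On sampled strings, they make the table of slashed items unnecessary, whatever the ambiguity of the grammar.

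**Related algorithms.** System (3) is a weighted reachability problem on $O(N^2)$ vertices. For general graphs, the near-linear-work algorithms of Ashvinkumar et al. (2026) have polynomial depth. The polylogarithmic-depth algorithm of Kogan & Parter (2026) is measured against the size of the transitive closure, which here can be $N^4$. Inaba (2026) studies serial average-case parsing, for unambiguous grammars and uniformly random words.

Several of our tools are classical. Prefix and infix weights go back to Jelinek & Lafferty (1991) and Corazza et al. (1991), and Pasti et al. (2026) compute prefix weights through a grammar transformation. Lemma 3.3 is a no-hypercompression inequality in the sense of Barron (1985). Mixing in a small jump probability is the fixed-share idea of Herbster & Warmuth (1998). Solving a nonnegative system through successively improved rescalings appears in Ahmadinejad et al. (2019).

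**Open questions.** Can the padding $N^{\omega+\varepsilon}$ be reached on all members of the language? The conditional lower bound of Abboud et al. (2015) concerns worst-case strings, so it is also open whether sampled strings allow an exponent below $\omega$. Finally, the exponent of our polylogarithmic looping grows with $1/\varepsilon$, and we do not know whether $O(\log N)$ loops suffice.

## 6 Conclusion

For every weighted context-free grammar, almost all sampled strings can be parsed in polylogarithmic time at the cost of Valiant's serial algorithm. A looped transformer can therefore reject all ungrammatical strings and accept almost all sampled ones with $O(N^{2.38})$ random padding symbols, compared with $O(N^6)$ in the worst-case construction.

## A Proofs

### A.1 Calibration

*Proof of Lemma 3.1.* Let $F_A(z)=\sum_x\beta_A(x)z^{|x|}$. These series solve a polynomial system with nonnegative coefficients. We use the following theorem of Banderier & Drmota (2015) about such series. There is a modulus $M$ such that, on each residue class modulo $M$, the $n$-th coefficient of $F_S$ is either eventually zero or asymptotic to $Cn^{\nu}\rho^{-n}$. The constants $C,\rho>0$ and $\nu$ depend on the class.

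**Rescaling.** Annotate each nonterminal with the length of its yield modulo $M$. Take the start symbol for the class of $N$, and delete useless nonterminals. The series $F_S$ of the resulting grammar has radius of convergence $\rho$.

Put $z=\rho(1-1/N)$. By the asymptotics, $F_S(z)\le N^{O(1)}$, and the term of degree $N$ contributes at least $N^{-O(1)}$. Every nonterminal derives some fixed string and occurs in some fixed context below $S$. Hence $\Omega(1)\le F_A(z)\le O(F_S(z))$. Replace the rule weights by
$$p(A\to BC)\,\frac{F_B(z)F_C(z)}{F_A(z)}\qquad\text{and}\qquad p(A\to a)\,\frac{z}{F_A(z)}.$$
The new weights are at least $N^{-O(1)}$, and they sum to one for each $A$. Each $S$-tree with $N$ leaves is rescaled by $z^N/F_S(z)$. These trees therefore have total weight at least $N^{-O(1)}$.

Round each weight down by a relative amount between $\Delta^{-5}$ and $\Delta^{-4}$. A tree has $2N-1$ rules, so (a) holds, as does the first claim of (c).

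The numbers $\rho$, $F_A(z)$ and the new weights are defined from $N$ by fixed first-order formulas over the reals. After quantifier elimination, bisection approximates them in $\operatorname{polylog}(N)$ time. Repeated squaring gives $z^N$.

**Prefixes, suffixes and infixes.** Let $W_{AB}=\sum_Cp(A\to BC)$ and $\lambda=(I-W)^{-1}$. The rounding ensures $\|\lambda\|\le\Delta^5$. For each $A$, add a nonterminal $A^{\mathrm{pre}}$ with the following rules, omitting those of weight zero:
$$p(A^{\mathrm{pre}}\to a)=\sum_{A'}\lambda_{AA'}\,p(A'\to a),$$
$$p(A^{\mathrm{pre}}\to B\,C^{\mathrm{pre}})=\sum_{A'}\lambda_{AA'}\,p(A'\to BC).$$
Consider a random leftmost derivation from $A$ that aborts with the missing probability at each step. Then $\beta_{A^{\mathrm{pre}}}(x)$ is the probability that the first $|x|$ letters it emits spell $x$. Therefore
$$\sum_{|x|=n}\beta_{A^{\mathrm{pre}}}(x)\le1,\qquad\beta_{A^{\mathrm{pre}}}(x)\ge\sum_y\beta_A(xy).$$
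Define $A^{\mathrm{suf}}$ symmetrically. Add the rules $\mathrm{Inf}\to a$ and $\mathrm{Inf}\to B^{\mathrm{suf}}C^{\mathrm{pre}}$, for all $a,B,C$, each with weight one. This completes $\mathcal G'$.

**Claim (b).** For every $n$, the sum $\sum_{|x|=n}\beta_X(x)$ is at most one if $X\ne\mathrm{Inf}$, and $O(n)$ if $X=\mathrm{Inf}$. Every $Y$ has a tree with $n_0=O(1)$ leaves and weight at least $N^{-O(1)}$. Plugging this tree into the gap maps the slashed trees with $|u|=n$ and $|v|=n'$ injectively to $X$-trees with $n+n_0+n'$ leaves. This bounds the second sum.

**Claim (c).** The case $|x|=1$ is immediate. Otherwise, consider an $S$-tree with $N$ leaves whose yield has $x$ at $(a,j]$, and take its lowest node covering $(a,j]$. This node has $O(N^2)$ possible spans and labels. For each of them, the part of the tree outside the node has total weight $\lesssim1$ by (b).

The node's children split $x$ into nonempty parts $x_1x_2$. The subtree at the node therefore has total weight at most
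$$\sum_{x=x_1x_2}\sum_{B,C}\beta_{B^{\mathrm{suf}}}(x_1)\,\beta_{C^{\mathrm{pre}}}(x_2)=\beta_{\mathrm{Inf}}(x).$$
Conditioning on length $N$ costs a further factor $N^{O(1)}$. ∎

### A.2 Tame Strings

*Proof of Lemma 3.3.* Fix an instance of (T2), and write $u=w_{(i,i']}$ and $v=w_{(j',j]}$. The probability of the substring $w_{(a,j]}$ is
$$m_a(a,i)\,m_a(i,i')\,m_a(i',j')\,m_a(j',j).$$
Summing over the substrings of positive probability gives
$$\mathbb E\left[\frac{\gamma_{XY}(u,v)}{m_a(i,i')\,m_a(j',j)}\right]=\sum_{w_{(a,j]}}m_a(a,i)\,m_a(i',j')\,\gamma_{XY}(u,v).$$
For fixed $u$ and $v$, sum first over $w_{(i',j']}$ and then over $w_{(a,i]}$. Each of these sums of probabilities is at most one. The expectation is thus at most $\sum_{u,v}\gamma_{XY}(u,v)\lesssim1$.

The same cancellation shows that $\mathbb E[\beta_X(i,j)/m_a(i,j)]\lesssim1$ and $\mathbb E[m_c(i,j)/m_a(i,j)]\le1$. There are $O(N^5)$ conditions, so Markov's inequality and a union bound finish the proof. ∎

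### A.3 Positive Recurrences

*Proof of Lemma 4.1.* Expand $A=\sum_s2^sA_s$ and $B=\sum_t2^tB_t$ into polylogarithmically many $0/1$ matrices. Using its private coins, entry $(i,j)$ chooses $(s,t)$ in proportion to $2^{s+t}(A_sB_t)_{ij}$. It remains to choose uniformly among the *witnesses*, that is, the $k$ with $(A_s)_{ik}=(B_t)_{kj}=1$.

In one trial, keep each entry of $B_t$ independently with probability $2^{-e}$. Two matrix products give, for every $(i,j)$, the number of surviving witnesses and the sum of their indices. Successive trials cycle through $e=0,\dots,\lceil\log_2n\rceil$.

Let $k(i,j)$ be the survivor of the first trial that has exactly one survivor. By symmetry it is uniform among the witnesses, and it depends only on the stated coins. Each cycle succeeds with constant probability, so $O(\log\Delta)$ cycles suffice with high probability. ∎

*Proof of Lemma 4.2.* We use two primitives.

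**Multiplication.** Writing $\circ$ for the entrywise product,
$$P\varphi=U\circ\sum_rL_r(H\circ\varphi)R_r^{\top}.$$
This takes $O(1)$ matrix products.

**Sampling.** A *successor map* assigns to every state either a next state or the instruction to stop. Let $W_r=L_rH$. State $(\alpha,j)$ makes three choices.

1. With private coins, it chooses $r$ with probability $U(\alpha,j)\,(W_rR_r^\top)(\alpha,j)$, and otherwise stops.
2. It takes $k$ to be the witness of entry $(\alpha,j)$ of the product $W_rR_r^\top$.
3. It takes $\alpha'$ to be the witness of entry $(\alpha,k)$ of the product $L_rH$, and moves to $(\alpha',k)$.

Steps 2 and 3 use independent applications of Lemma 4.1. A walk leaves each column at most once and enters each column at most once. The choices along any fixed walk are therefore independent. So, from every starting state, the walk defined by the successor map has the law of the chain.

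**Blocks.** Let $\Lambda=\lceil n^{\varepsilon/4}\rceil$. For $\ell\ge0$, divide the columns into aligned *$\ell$-blocks* of length $\Lambda^\ell$. Let $P_\ell$ keep only the transitions within an $\ell$-block. It is again a factored chain, since we only zero some entries of the $R_r$. We have $P_0=0$, and $P_\ell=P$ for $\ell=\lceil4/\varepsilon\rceil$.

For $\ell\ge1$, put
$$Q=(I-P_{\ell-1})^{-1}(P_\ell-P_{\ell-1}),\qquad\text{so that}\qquad I-P_\ell=(I-P_{\ell-1})(I-Q).$$
The matrix $Q$ gives the law of the first state outside the current $(\ell-1)$-block, restricted to the current $\ell$-block. Thus $\|Q\|\le1$ and $Q^{\Lambda}=0$.

For a vector $y$, each entry of $(I-Q)^{-1}y$ is consequently the expectation of a sum along a walk. The sum has at most $\Lambda$ terms: the value of $y$ at the starting state, and at each state where the walk enters a new $(\ell-1)$-block within the same $\ell$-block. Given a successor map, pointer jumping computes this sum for all starting states in $O(\log n)$ rounds. By Hoeffding's inequality, averaging over $O(\Lambda^2\log\Delta)$ fresh successor maps estimates $(I-Q)^{-1}y$ to error $\|y\|/8$ with high probability.

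**Recursion.** We compute $\varphi^*=(I-P_\ell)^{-1}f$ by induction on $\ell$. The case $\ell=0$ is trivial. For $\ell\ge1$, start from $\varphi=0$ and consider
$$y=(I-P_{\ell-1})^{-1}\big(f-(I-P_\ell)\varphi\big)=(I-Q)(\varphi^*-\varphi).$$
One multiplication and one recursive call give $\hat y$ with $\|\hat y-y\|\le\theta/(8\Lambda)$. Add the sampled estimate of $(I-Q)^{-1}\hat y$ to $\varphi$, and round to within $\theta/8$.

Since $\|y\|\le2\|\varphi^*-\varphi\|$ and $\|(I-Q)^{-1}\|\le\Lambda$, the new error is at most
$$\frac{\|\hat y\|}{8}+\frac\theta8+\frac\theta8\ \le\ \frac14\|\varphi^*-\varphi\|+\frac\theta2.$$
After $\operatorname{polylog}(N)$ repetitions the error is at most $\theta$.

The recursion has constant depth, so it takes $\operatorname{polylog}(N)$ rounds in total. Its cost is $\Lambda^2n^{\omega+\varepsilon/4}=O(n^{\omega+\varepsilon})$. ∎

*Proof of Theorem 4.3.* For an interval $J$ of columns, let $T_J$ be the restriction of $T$ to the states in $J$, and let $h_J=(I-T_J)^{-1}\mathbf1$. If $s$ is the sum of $h_J$ over all states in columns before $j$, then
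$$1+\delta s\le h_J(\alpha,j)\le1+s/\delta.\tag{5}$$
So the entries in one column are within a factor $\delta^{-2}$ of each other. Each is also at least $\delta$ times any entry of an earlier column.

Call a positive vector *balanced* if all its entries are within a factor $\delta^{-2}$ of each other.

**Claim.** *Suppose $h_J$ and a balanced vector $f$ are known to relative error $\theta$, where $2^{-\operatorname{polylog}(N)}\le\theta\ll\delta^2/n$. Then $(I-T_J)^{-1}f$ can be computed to relative error $O(n\theta/\delta^2)$ with high probability. For any family of disjoint intervals, the total cost is $n^{\omega+\varepsilon}$.*

Write $h=h_J$, and scale $f$ so that its entries lie in $[\delta^2/2,1]$. The matrix
$$P=\operatorname{diag}(h)^{-1}\,T_J\operatorname{diag}(h)$$
has row sums $1-1/h(\alpha,j)<1$. With entrywise division, the vector
$$\varphi=\big((I-T_J)^{-1}f\big)/h=(I-P)^{-1}(f/h)$$
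has entries in $[\delta^2/2,1]$, because $(I-T_J)^{-1}$ is nonnegative.

Let $\hat h$ be our estimate of $h$, and let $y_j$ be its largest entry in column $j$. Then $\operatorname{diag}(\hat h)^{-1}T_J\operatorname{diag}(\hat h)$ has the form (4), with factors
$$U(\alpha,j)=\frac{y_j}{\hat h(\alpha,j)},\qquad R_r(j,k)\,\frac{y_k}{y_j},\qquad L_r,\qquad H(\alpha',k)=\frac{\hat h(\alpha',k)}{y_k}.$$
By (5), we have $U=O(\delta^{-2})$ and $y_k/y_j=O(1/\delta)$ for $k<j$. Also $H\le1$. We can thus round the factors to $\operatorname{polylog}(N)$ bits and multiply $U$ by $1-O(\theta)$, obtaining a factored chain $\hat P$ with $\|\hat P-P\|=O(\theta)$.

Let $\hat f$ be a fixed-point vector within $O(\theta)$ of $f/h$. Then
$$(I-\hat P)^{-1}\hat f-\varphi=(I-\hat P)^{-1}\big((\hat P-P)\varphi+\hat f-f/h\big)$$
has norm $O(n\theta)$. Lemma 4.2 therefore gives $\varphi$ to relative error $O(n\theta/\delta^2)$, and we multiply by $\hat h$. Disjoint intervals together form one factored chain with block-diagonal matrices $R_r$, so a single call handles them all. This proves the claim.

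**Doubling.** We compute $h_J$ for all aligned dyadic intervals, one length at a time. For a single column, $h_J=\mathbf1$. Suppose $J$ has halves $J_1$ and $J_2$, in that order. On $J_1$ we have $h_J=h_{J_1}$. On $J_2$ we have
$$h_J=(I-T_{J_2})^{-1}f',\qquad f'_j=\mathbf1+\sum_{k\in J_1}T(j,k)\,h_{J_1}(\cdot,k).$$
If $s$ is the sum of all entries of $h_{J_1}$, then the entries of $f'$ lie in $[1+\delta s,\,1+s/\delta]$. Hence $f'$ is balanced.

To compute $f'$, divide the estimate of $h_{J_1}$ by its sum, round it to fixed point, and apply $T$. This takes $O(1)$ matrix products for all $J$ of the current length together, and it gives $f'$ to relative error $O(\theta)$. The claim then yields $h_J$.

Once $J$ contains all columns, a last application of the claim to the balanced vector $f$ gives $x$. Each of the $O(\log n)$ applications multiplies the relative error by $O(n/\delta^2)$. An initial precision of $O(\log n\cdot\log(n/\delta))=\operatorname{polylog}(N)$ bits therefore suffices. ∎

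### A.4 Parallel Parsing

We will use the following consequence of the resolvent identity.

> **(P)** Suppose $\|(I-A)^{-1}\|\lesssim1$ and $\|A'-A\|\lesssim\eta$, where $\eta\le\Delta^{-C_0}$ for a sufficiently large constant $C_0$. Then $\|(I-A')^{-1}-(I-A)^{-1}\|\lesssim\eta$.

All our matrices have dimension $\lesssim1$, so entrywise bounds and norm bounds are interchangeable.

*Proof of Lemma 3.4.* Let $w$ be tame. Say that the chart of a window $(a,b]$ has **accuracy** $\eta$ if every item inside the window satisfies
$$|\hat\beta_X(i,j)-\beta_X(i,j)|\le\eta\,m_a(i,j).$$
We show that Algorithm 1 turns two charts of accuracy $\eta\le\Delta^{-C_0}$ into one chart of accuracy $\lesssim\eta$. None of the implied constants depends on $\eta$ or on the level.

**Old items.** Items in $(a,c]$ keep their accuracy. Items in $(c,b]$ have error at most $\eta\,m_c(i,j)$, which is at most $K\eta\,m_a(i,j)$ by (T3).

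**Normalizers.** By (2) and the accuracy of the two charts,
$$g_a\lesssim m_a\lesssim g_a\ \text{ on }(a,c],\qquad g_c\lesssim m_c\lesssim g_c\ \text{ on }(c,b].\tag{6}$$
Equation (3) is exact for any positive multiplicative normalizers. Errors in $g_a$ and $g_c$ therefore matter only through (6).

**Coefficients.** By (T1) and (6), the entries of $E$, $R_Z$ and $x_c$ are $\lesssim1$, and their estimates have error $\lesssim\eta$. By (T2), for $i\le k$,
$$(I-E)^{-1}\big[(i,X),(k,Z)\big]=\frac{\gamma_{XZ}(w_{(i,k]},\,w_{(k,k]})}{g_a(i,k)}\lesssim1,$$
where $w_{(k,k]}$ is the empty string. All other entries are zero. By (P), our estimate $\hat E$ determines $L_Z$ to error $\lesssim\eta$.

We compute $(I-\hat E)^{-1}=\prod_t(I+\hat E^{2^t})$ by $O(\log N)$ matrix products. Every intermediate matrix is bounded entrywise by $(I-\hat E)^{-1}\lesssim1$. Hence $O(\log N\log\Delta)$ extra bits absorb the rounding errors.

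Let $\tilde T$ and $\tilde f$ be the coefficients after Step 2. They differ from $T$ and $f$ by $\lesssim\eta$ in each entry. The entries of $\tilde f_j$, and of $\tilde T(j,k)$ for $k<j$, lie in $[\eta,1/\eta]$. Step 2 contributes one more term $R_r(j,k)L_r$, in which $L_r$ is the all-ones matrix. So Theorem 4.3 applies with $\delta=\eta$.

**Stability.** The solution of (3) may be exponentially large, because the left window helps to predict the right one. We measure this growth by
$$\sigma(j)=m_a(c,j)/m_c(c,j),\qquad c\le j\le b.$$
For $c\le k\le j$, (T3) gives
$$\sigma(k)/\sigma(j)=m_c(k,j)/m_a(k,j)\le K.\tag{7}$$
In particular $1/\sigma(j)\le K$, since $\sigma(c)=1$. Let $D$ be the diagonal matrix that multiplies $x_j$ by $\sigma(j)$. The difference $\tilde T-T$ is supported on pairs $k<j$, so (7) implies
$$\|D^{-1}(\tilde T-T)D\|\lesssim\eta,\qquad\|D^{-1}(\tilde f-f)\|\lesssim\eta,\qquad\|D^{-1}f\|\lesssim1.$$

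Now consider the entry of $(I-T)^{-1}$ that carries $x_k(i',Y)$ to $x_j(i,X)$. It vanishes unless $i\le i'$ and $k\le j$. Each factor $T$ describes a run of left attachments followed by one right attachment. The path from the root of a slashed tree to its gap splits into such runs in at most one way. By (T2) and (6), the entry is therefore at most
$$\frac{\gamma_{XY}(w_{(i,i']},\,w_{(k,j]})}{g_a(i,i')\,g_c(k,j)}\lesssim\frac{m_a(k,j)}{m_c(k,j)}=\frac{\sigma(j)}{\sigma(k)}.$$
This says that $\|D^{-1}(I-T)^{-1}D\|\lesssim1$.

Let $\tilde x=(I-\tilde T)^{-1}\tilde f$. Applying (P) to $D^{-1}TD$ gives
$$\|D^{-1}(\tilde x-x)\|\lesssim\eta\qquad\text{and}\qquad\|D^{-1}\tilde x\|\lesssim1.$$
The second bound shows that the solver's relative error adds only another term $\lesssim\eta$. After Step 4,
$$|\hat\beta_X(i,j)-\beta_X(i,j)|\lesssim\eta\,\sigma(j)\,g_a(i,c)\,g_c(c,j)\lesssim\eta\,m_a(i,c)\,m_a(c,j)=\eta\,m_a(i,j).$$

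**Resource accounting.** The charts of single letters are exact, and each level multiplies the accuracy parameter by $\Delta^{O(1)}$. We therefore start with $\eta=\Delta^{-C_1\log N}$ for a large constant $C_1$. Then $\eta$ stays below both $\Delta^{-C_0}$ and $\Delta^{-C}$, and all numbers have $\operatorname{polylog}(N)$ bits.

A level with windows of length $n$ has cost $(N/n)\,n^{\omega+\varepsilon}=O(N^{\omega+\varepsilon})$. If an intermediate value leaves its prescribed range, the algorithm rejects. The resource bounds thus hold on all inputs. ∎

*Proof of Theorem 3.5.* Run Lemma 3.4 with final accuracy $\eta=\Delta^{-C}$, for a large constant $C$. Put
$$\phi_X(i,j)=\beta_X(i,j)/g_0(i,j).$$
On a tame string, $\phi\lesssim1$, and we obtain nonnegative fixed-point estimates $\hat\phi$ with error $\lesssim\eta$. Because $g_0$ is multiplicative, $\phi$ satisfies (1).

**Choosing splits.** Every item $(i,X,j]$ of length at least two chooses a rule and a split $k$ in proportion to
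$$p(X\to YZ)\,\hat\phi_Y(i,k)\,\hat\phi_Z(k,j).$$
It makes no choice if all these terms are zero. We arrange for the choices within any one tree to be independent.

Define the *rank* of a pair $i<k$ as the highest binary digit in which $i$ and $k$ differ. For each rule and rank $t$, multiply $\hat\phi_Y$, restricted to pairs of rank $t$, by $\hat\phi_Z$. Using these products, each item chooses a rule and a rank with private coins. It then obtains $k$ from Lemma 4.1, with separate coins for each rule and rank.

Two items can share coins only if they have the same right endpoint and choose the same rank $t$. Within one tree, two such items are nested, say $(i,X,j]$ above $(i',X',j]$. The outer item splits at some $k\le i'$. It uses only coins indexed by the right half of the aligned block of length $2^{t+1}$ that contains $i$, and $k$ lies in that half. The inner item has $i'$ in the left half of its own block. Since $i'\ge k$, this is a different block. The two items therefore use disjoint coins.

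**Soundness.** Call an item *good* if it has length one and matches a terminal rule, or if it has chosen a legal rule and split and both children are good. We decide goodness in $O(\log N)$ phases. Phase $s$ treats lengths in $(2^{s-1},2^s]$. Such an item has at most one child that is not yet decided, so pointer jumping completes the phase.

We accept exactly when $(0,S,N]$ is good. This implies $w\in L(\mathcal G)$, whatever the estimates and the coins.

**Completeness.** Let $w$ be tame and $\tau=\sqrt\eta$. Consider an item with $\phi_X(i,j)<\tau$. By (T2), (6) and Lemma 3.1(c), its posterior probability is
$$\frac{\gamma_{SX}(w_{(0,i]},w_{(j,N]})\,\beta_X(i,j)}{\beta_S(w)}\lesssim\frac{m_0(0,i)\,m_0(j,N)\cdot\tau\,m_0(i,j)}{m_0(0,N)}=\tau.$$
So the parse trees that contain any such item have total posterior probability $\lesssim\tau$.

Take any other parse tree. At each of its internal nodes, the estimates of the two children and the sampler's normalizing sum all have relative error $\lesssim\eta/\tau=\tau$. By independence, the tree is selected with probability
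$$(1\pm\tau')\prod_{\text{internal nodes}}\frac{p(X\to YZ)\,\beta_Y(i,k)\,\beta_Z(k,j)}{\beta_X(i,j)},\qquad\tau'\lesssim\tau.$$
The product telescopes to the tree's weight divided by $\beta_S(w)$, which is its posterior probability.

For large $C$, the algorithm therefore accepts with probability at least $1-\Delta^{-2}$, and its tree is within total variation distance $\Delta^{-2}$ of the posterior. Moreover, $\hat\beta_S(0,N)$ has relative error $\lesssim\eta$ by Lemma 3.1(c).

Lemma 3.3 bounds the probability that $w$ is not tame. Finally, Lemma 3.1(a) transfers all these statements from $\mathcal G'$ to $\mathcal G$, with an additional error of $O(\Delta^{-2})$. ∎

### A.5 Parallel Algorithms on Transformers

*Proof of Lemma 3.6.* We use three constant-depth gadgets based on the layer-norm hash (Merrill & Sabharwal, 2024; 2025a), which also underlie the constructions of Jerad et al.

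1. Position $t$ can obtain the hashes of $t$, $N$ and $\lfloor t/2\rfloor$, together with the bit $t\bmod2$.
2. A head can copy residual-stream slots from the position whose hashed key equals its hashed query.
3. A position can apply any function to its finitely valued slots, and can copy or clear hash slots depending on the result.

In each loop, every position can thus act as a finite automaton with $O(1)$ pointers. It reads the states and pointers of the positions that it points to.

By looking up the key $(\lfloor\cdot/2\rfloor,\ \cdot\bmod2)$, position $t$ obtains pointers to $2t$ and $2t+1$ whenever these positions exist. A pointer then serves as a stack of $\Theta(\log N)$ bits: following one of these two links pushes a bit, and following $\lfloor t/2\rfloor$ pops one. With $O(1)$ such stacks, a position can read, compare, add and construct addresses in $\operatorname{polylog}(N)$ loops.

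Divide the padding into aligned blocks whose length is a polylogarithmic power of two, and assign one block to each processor. For large $N$, these blocks fit within $N^{k'}$ symbols. The first position of a block stores the control state and the head pointers. The other positions are tape cells, and their filler symbols supply the random bits. At each step, a cell reads the first position of its block and rewrites itself if a head points to it.

Each cell also keeps a copy of its value from the end of the previous round. Another processor reads that copy by constructing the cell's address, and it reads input symbols in the same way. A step counter in each block keeps the rounds synchronized.

One round thus takes $\operatorname{polylog}(N)$ loops. After the last round the configuration stays fixed, and the output position copies the decision of the first processor. ∎
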